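# Dimension-free entropy and transport inequalities for the trajectory of chromatic Gibbs sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the law of the whole trajectory of Gibbs sampling, for a bounded finite-range interaction on a set of sites of polynomial growth, scanned in a bounded number of colour classes. This law satisfies approximate tensorization of entropy, uniformly in the dimension, the number of sweeps and the starting point, if and only if the target measure does so uniformly in the dimension. When the one-site reference measure satisfies Talagrand's $T_2$-inequality and the conditional densities are Lipschitz, the same condition is necessary and sufficient for the dimension-free $T_2$-inequality on path space. No smallness, convexity, monotonicity or uniformity in boundary conditions is assumed. The equivalence for entropy fails for the lexicographic scan.

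## 1 Introduction

Consider a Gibbs probability measure
$$\mu(dx)=e^{-U(x^1,\dots,x^N)}\,\pi(dx^1)\cdots\pi(dx^N)$$
on $E^N$. One sweep of Gibbs sampling redraws $x^1,\dots,x^N$ in turn from their conditional laws $\mu_i(\cdot|x)$. Write $Z_n$ for the state after $n$ sweeps, $P$ for the kernel of one sweep, and $\mathbb P_x^n$ for the law of $(Z_1,\dots,Z_n)$ when $Z_0=x$.

Wang and Wu [21] proved a $T_1$-transport inequality for $\mathbb P_x^n$ under a Dobrushin condition. Wang [20] obtained the $T_2$-inequality, with a constant independent of $N$, $n$ and $x$, under the condition $r_\infty r_1<1/2$. Here $r_\infty$ and $r_1$ are the largest row and column sums of the $W_2$-Dobrushin matrix. His inequality gives Gaussian concentration for every Lipschitz functional of the simulation output. Its proof uses the tensorization theorem of Djellout, Guillin and Wu [7], which requires each sweep to contract $W_2$.

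Far more is known about $\mu$ itself. Logarithmic Sobolev inequalities and approximate tensorization of entropy hold throughout the strong mixing regime [18, 13, 6], and for the Ising model up to the critical point [2]. Blanca and Rafid [3] recently deduced optimal mixing of the systematic scan from approximate tensorization. These results do not provide functional inequalities for $\mathbb P_x^n$. That law is a Gibbs measure in one more dimension [12], with a different interaction, and could have phase transitions of its own.

We determine exactly when it satisfies the dimension-free inequalities, for bounded finite-range interactions, polynomial growth, and chromatic scans such as the even/odd scan. Approximate tensorization for the single measure $\mu$ is equivalent to approximate tensorization for all the $\mathbb P_x^n$. Under two one-site assumptions it is also equivalent to their $T_2$-inequality.

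In place of a one-step contraction, we build a non-Markovian coupling in which a local perturbation is absorbed in a bounded region of space-time. We then show that even the worst conditioning far away has little effect on an update. This makes the martingale method of Lu and Yau [13] applicable on path space.

Section 2 fixes the setting, Section 3 states the results, and Section 4 contains the proofs.

## 2 Some preliminaries

### 2.1 Transport inequality and approximate tensorization

Let $(E,d)$ be a complete separable metric space and $\pi$ a probability measure on $E$. A finite product $E^S$ carries the metric $d_{l_2}(x,y)=(\sum_kd^2(x^k,y^k))^{1/2}$, and $x^A$ denotes the restriction of $x$ to $A\subset S$. We write $H$ for relative entropy, $I$ for mutual information and $W_2$ for the quadratic Wasserstein distance. The total variation distance $\|\nu-\lambda\|$ is the supremum over events, and $\|\nu-\lambda\|_A$ is the distance between the marginals on $A$.

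We write $\lambda\in T_2(c)$ if $W_2^2(\nu,\lambda)\le2cH(\nu|\lambda)$ for all $\nu$. See [9] for the relation with dimension-free concentration.

For a probability density $f$ with respect to $\lambda$, put
$$\operatorname{Ent}_Af=\int f\log\frac f{\lambda_Af}\,d\lambda,\qquad \operatorname{Ent}f=\operatorname{Ent}_Sf,$$
where $\lambda_A$ is the conditional expectation given the coordinates outside $A$. We write $\lambda\in AT(\kappa)$ (*approximate tensorization* [5]) if
$$\operatorname{Ent}f\le\kappa\sum_{k\in S}\operatorname{Ent}_kf$$
whenever the left side is finite.

Product measures are in $AT(1)$. They also satisfy Shearer's inequality: if each coordinate belongs to at most $r$ sets of a family, the relative entropies of the marginals of $\nu$ on these sets add up to at most $rH(\nu|\lambda)$.

The quantity $\operatorname{Ent}_Af$ is the infimum of $\int(f\log(f/g)-f+g)\,d\lambda$ over functions $g\ge0$ not depending on $x^A$. Two standard facts follow. The property $AT(\kappa)$ passes to marginals. And if $a\le d\lambda'/d\lambda\le a'$, then $\lambda\in AT(\kappa)$ implies $\lambda'\in AT(\kappa a'/a)$ (Holley–Stroock perturbation).

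### 2.2 Gibbs sampling

Let $V=\{1,\dots,N\}$ and let $U$ be bounded and measurable. Write $\mu_i(da|x)=p_i(a|x)\pi(da)$, where $p_i$ is $e^{-U}$ normalized in its $i$-th variable. Our standing assumption is the following.

**(H1)** There are a metric $\rho$ and a graph $\sim$ on $V$, numbers $K,M\ge2$ and positive integers $D,q$ such that:

1. closed balls satisfy $|B(i,r)|\le b(r):=K(1+r)^D$, and $\rho(i,j)\le1$ when $i\sim j$;
2. $M^{-1}\le p_i(a|x)\le M$, and $p_i(a|x)$ depends on $x$ only through $(x^j)_{j\sim i}$;
3. there is a nondecreasing map $\chi:V\to\{1,\dots,q\}$ with $\chi(i)\ne\chi(j)$ when $i\sim j$.

This covers bounded finite-range potentials on finite subsets of $\mathbb Z^D$ or on tori, with the sites listed colour by colour. Put $\Delta=b(1)$, which bounds the degrees.

We realize the update of site $i$ in sweep $m$ as a measurable function of its neighbours and of a uniform variable $\xi_m^i$. These independent variables are called the *noise*. Three elementary facts will be used often.

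**(F1)** $Z_n^i$ depends only on the $x^j$ and $\xi^j_m$ with $\rho(i,j)\le qn$ and $m\le n$.

**(F2)** The following laws have densities between $M^{-|A|}$ and $M^{|A|}$: the law of $Z_n^A$ for $n\geq 1$, the marginal of $\mu$ on $A$, and the $\mu$-conditional law of $x^A$ given $x^{A^c}$. Indeed, their successive one-site conditionals are mixtures of the $p_i$. The last density involves only $A$ and its neighbours.

**(F3)** If $x,y$ differ only at $i$, then $dP(y,\cdot)/dP(x,\cdot)$ is at most $M^{2\Delta}$ and depends only on the coordinates in $B(i,2)$.

We label the update of $i$ in sweep $m$ by $k=(i,t)$, where $t=q(m-1)+\chi(i)$, and put $X_k=Z_m^i$. Let $\mathbb S$ be the set of the $nN$ updates. The *parents* of $(i,t)$ are the updates $(j,s)$ with $j\sim i$ and $t-q<s<t$. Each update has at most $\Delta$ children.

Give $\mathbb S$ the distance $\max(\rho(i,j),|t-s|/q)$. Its balls $\mathbb B(k,r)$ have at most $\bar b(r):=(2r+1)b(r)$ elements. The density of $\mathbb P_x^n$ is the product of the update densities. Hence $\mathbb P_x^n$ is a Markov field of range $2$ on $\mathbb S$, with one-site conditional densities between $\bar M^{-1}$ and $\bar M:=M^{2\Delta+2}$.

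## 3 Main results

**Theorem 3.1.** *Assume (H1). Each of the following statements implies the others, with constants depending only on its own constants and on $K,D,M,q$.*

*(a) $\mu\in AT(\kappa)$.*

*(b) For some $C_0,\gamma>0$, we have $\|P^n(x,\cdot)-\mu\|_A\le C_0|A|e^{-\gamma n}$ for all $x$, $n$ and $A\subset V$.*

*(c) For some integer $T$, whenever $x$ and $y$ differ at one site, $P^T(x,\cdot)$ and $P^T(y,\cdot)$ have a coupling in which the expected number of unequal coordinates is at most $1/2$.*

*(d) $\mathbb P_x^n\in AT(\kappa')$ on $E^{nN}$, for all $x$ and all $n\ge1$.*

For transport inequalities we use two more assumptions.

**(H2)** $\pi\in T_2(c)$.

**(H3)** $H(\mu_i(\cdot|x)\,|\,\mu_i(\cdot|y))\le J\sum_{j\sim i}d^2(x^j,y^j)$ for all $i,x,y$.

Under (H1), assumption (H3) holds when the functions $p_i(a|\cdot)$ are uniformly Lipschitz. The constant $J$ need not be small.

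**Theorem 3.2.** *Assume (H1).*

*(a) If (H2) holds and $\mu\in AT(\kappa)$, there is $C=C(\kappa,K,D,M,q)$ such that*
$$\mathbb P_x^n\in T_2(Cc)\quad\text{on }(E^{nN},d_{l_2}),\qquad\text{for all }x,n.$$

*(b) Under the same assumptions, let $f$ be $\alpha$-Lipschitz for $d_{l_2}$ and depend on $l$ coordinates. Put $\sigma^2=\inf_a\int d^2(a,z)\pi(dz)$. Then for all $x$, $n$ and $t>0$,*
$$\mathbb P_x^n\Big(\frac1n\sum_{m=1}^nf(Z_m)-\mu(f)\ge\frac{C\alpha\sigma\sqrt l\,\log(2l)}n+t\Big)\le\exp\Big(-\frac{nt^2}{2Cc\alpha^2}\Big).$$

*(c) Conversely, if (H3) holds and $\mathbb P_x^n\in T_2(c')$ for all $x,n$, then $\mu\in AT(\kappa)$, with $\kappa$ depending only on $c'J,K,D,M,q$.*

The bound on the number of colours cannot be removed from Theorem 3.1.

**Proposition 3.3.** *There is a three-state model on the cubes $\{1,\dots,L\}^3$ which satisfies the first two conditions of (H1) and $\mu\in AT(\kappa)$, with constants independent of $L$, and has the following property. For the lexicographic scan and a suitable $x$, the best approximate tensorization constant of $P(x,\cdot)$ is at least of order $L$.*

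**Remark 3.4.** The condition $\mu\in AT(\kappa)$ holds for bounded nearest-neighbour interactions on $\mathbb Z^D$ under strong spatial mixing, for any spin space [6, Theorem 2.3]. It holds for the ferromagnetic Ising model at every $\beta<\beta_c$ [2], and for the planar ferromagnetic Potts model on squares at every $\beta<\beta_c$ (see [3, Section 1.2.2]). Unlike the equivalence theorem of Stroock and Zegarlinski [18], Theorem 3.1 concerns one measure, and assumes no mixing of its conditional versions.

**Remark 3.5.** If $\pi$ satisfies a logarithmic Sobolev inequality, Theorem 3.1(d) and one-site perturbation give one for $\mathbb P_x^n$. In particular the nonequilibrium laws $P^n(x,\cdot)$ satisfy it uniformly in $N,n,x$. Theorem 3.1(c) says that a contraction of Dobrushin type is necessary, but only for a bounded power of $P$.

**Remark 3.6.** Our results do not contain those of [20], which allow unbounded and long-range interactions and any scan order, and have explicit constants. We do not know whether polynomial growth is needed.

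## 4 Proofs of the main results

In Sections 4.1 and 4.2 we assume statement (b) of Theorem 3.1. Constants and asymptotic estimates there depend only on $K,D,M,q,C_0,\gamma$. The symbol $\omega(r)$ denotes a quantity that is $O(r^{-p})$ for every $p$.

### 4.1 The construction of the coupling

Fix $o\in V$ and a large $\ell$. Put
$$B_r=B(o,r),\qquad u=\lceil\log^2\ell\rceil,\qquad v=\lceil\log^2u\rceil.$$
Call the noise at sites outside $B_\ell$ the *outer noise*. Consider the pair formed by $Z_T$ and the outer noise of the first $T$ sweeps. Let $\tau_T(x,y)$ be the total variation distance between its laws for the starting points $x$ and $y$. Equivalently, $\tau_T(x,y)$ is the least probability of $Z_T\ne Z_T'$ among couplings that use the same outer noise.

The function $\tau_T$ is a pseudometric. For any coupling of the first $T$ sweeps with the same outer noise, the Markov property gives
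$$\tau_{T+T'}(x,y)\le\mathbb E\,\tau_{T'}(Z_T,Z_T').\tag{4.1}$$
Let $\eta_i(T)$ be the supremum of $\tau_T(x,y)$ over pairs that differ only at $i$. Then
$$\eta_i(T+T')\le\eta_i(T)\sum_{j\in B(i,qT)}\eta_j(T').\tag{4.2}$$
Indeed, by (F1), the joint law of the outer noise and of $Z_T$ outside $B(i,qT)$ is the same for $x$ and $y$. Make these variables equal, and couple the rest of $Z_T$ maximally given them. This fails with probability $\tau_T(x,y)$, and any disagreement lies in $B(i,qT)$. Now (4.1) and the triangle inequality give (4.2).

Inequality (4.2) is a finite-size criterion in the manner of Aizenman and Holley [1]. To verify it, we first replace the worst configuration by a typical one.

Let $Y\sim\mu$ and $\zeta\sim\pi^{\otimes N}$ be independent. Write $y[A]$ for $y$ with its coordinates in $A$ replaced by those of $\zeta$, and put
$$\varepsilon_A(T)=\mathbb E\,\tau_T(Y,Y[A]),\qquad\varepsilon_j=\varepsilon_{\{j\}}.$$
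The next proof uses the fact that a shallow circuit maps neighbouring inputs to nearby outputs. Eldar and Harrow [8] used this fact to exclude bottlenecks.

**Lemma 4.1.** *For $i\in B_{\ell/2}$ and $T\le\sqrt\ell$,*
$$\eta_i(u+v+T)\le\omega(u)+\ell^{o(1)}\max_{j\in B(i,2qu)}\varepsilon_j(T).$$

*Proof.* Let $A\subset B_\ell$ and $2qT'\le\ell$. For the starting points $y$ and $y[A]$, the part of $Z_{T'}$ outside $B_{\ell+qT'}$ is the same function of the outer noise. It can therefore be omitted in computing $\tau_{T'}(y,y[A])$, which then depends on $y$ only through $y^{B_{2\ell}}$.

Suppose that random configurations $W,W'$ agree outside $A$, and that both their laws are within $\delta$ of $\mu$ on $B_{2\ell}$. Passing through $W[A]=W'[A]$, with an independent $\zeta$, we obtain
$$\mathbb E\,\tau_{T'}(W,W')\le2\varepsilon_A(T')+2\delta.\tag{4.3}$$

First let $x,y$ differ only at $i$, and run $u$ sweeps with common noise. The results agree outside $A=B(i,qu)$. By (b), (4.1) and (4.3),
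$$\eta_i(u+v+T)\le2\varepsilon_A(v+T)+2C_0b(2\ell)e^{-\gamma u}.\tag{4.4}$$

Next pass from $Y$ to $Y[A]$ one coordinate at a time. By (F2), each intermediate configuration has a density with respect to $\mu$ that depends only on $B(i,qu+1)$. Updating $j$ replaces a density $g$ by its conditional expectation $\mu_jg$, which equals $g$ if $g$ does not involve $x^j$. So after $v$ sweeps the density depends only on $B(i,qu+qv+1)$.

The total variation distance to $\mu$ on all of $V$ then equals the distance on this small ball. By (b), it is at most $C_0b(qu+qv+1)e^{-\gamma v}=\omega(u)$. With common noise, two consecutive configurations that differed at $j$ now agree outside $B(j,qv)$. Hence (4.1) and (4.3) give
$$\varepsilon_A(v+T)\le\omega(u)+2\sum_{j\in A}\varepsilon_{B(j,qv)}(T).\tag{4.5}$$

Finally, replacing coordinates one at a time and using the density bound in (F2),
$$\varepsilon_{A'}(T)\le M^{|A'|}\sum_{j\in A'}\varepsilon_j(T).\tag{4.6}$$
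The last term of (4.4) is $\omega(u)$, and $M^{b(qv)}=\exp O((\log\log\ell)^{2D})=\ell^{o(1)}$. Combining (4.4)–(4.6) proves the lemma. ∎

We now bound the total influence of the sites inside a ball by the number of sites in a surrounding shell that are not yet known to be forgotten. Comparing bulk and surface entropy goes back to Holley [11]; see also [14]. Bounding a sum of influences by one mutual information resembles the area theorem of coding theory [16].

**Lemma 4.2.** *Suppose $R+3qu\le\ell/2$. Let $\Sigma$ be the set of $j\in B_{R+3qu}\setminus B_R$ with $\eta_j(T)>2^{-u}$. Then*
$$\sum_{i\in B_R}\varepsilon_i(u+T)^2\le C|\Sigma|+\omega(\ell).$$

*Proof.* Fix $x$ and $\zeta$. Let $G=(G_1,G_2,G_3)$, where $G_1$ consists of the outer noise of the first $u$ sweeps and of $Z_u$ outside $B_{R+3qu}$, while
$$G_2=Z_u^{B_R},\qquad G_3=Z_u^\Sigma.$$
For $i\in B_R$, let $a_i$ be the total variation distance between the laws of $G$ from $x$ and from $x[\{i\}]$. Every coordinate $j$ of $Z_u$ missing from $G$ has $\eta_j(T)\le2^{-u}$. Coupling $G$ maximally, with equal outer noise, gives by (4.1)
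$$\tau_{u+T}(x,x[\{i\}])\le a_i+b(\ell)2^{-u}.\tag{4.7}$$

From now on the chain starts at $x$. Changing $x^i$ changes only the first-sweep kernels at the neighbours of $i$, whose noise is not recorded in $G$. By (F3) and (F1),
$$a_i=\tfrac12\mathbb E\big|\mathbb E[\psi_i\,|\,G]-1\big|,$$
where $\psi_i\in[0,M^{2\Delta}]$ has mean one and is a function of $\xi_1^{B(i,q+2)}$. The inequalities of Pinsker and Shearer yield
$$\sum_{i\in B_R}a_i^2\le C\sum_{i\in B_R}I\big(\xi_1^{B(i,q+2)};G\big)\le C'I(\xi_*;G),\qquad\xi_*=\xi_1^{B_{R+q+2}}.\tag{4.8}$$

The last mutual information is at most the mean relative entropy of the law of $G$ given $\xi_*$ with respect to any fixed measure. Choose the product of the law of $G_1$, the marginal of $\mu$ on $B_R$, and $\pi^{\otimes\Sigma}$. The chain rule gives three terms.

By (F1), $G_1$ is independent of $(G_2,\xi_*)$, so the first term vanishes.

Given $\xi_*$, the law of $G_2$ is a mixture of marginals of laws $P^{u-1}(y,\cdot)$. By (b), it is within $\omega(\ell)$ of the marginal of $\mu$. By (F2), its relative density $g$ satisfies $|\log g|\le2b(\ell)\log M$. Since $\int g\log g\le\int(g-1)\log g$, the second term is $\omega(\ell)$.

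Finally, condition on the first $u-1$ sweeps with their noise, on $Z_u^{\Sigma^c}$, and on the outer noise. No site of $\Sigma$ lies outside $B_\ell$ or has a neighbour there. So the outer noise of the last sweep gives no further information on $G_3$, whose conditional density is at most $\bar M^{|\Sigma|}$. The third term is thus at most $|\Sigma|\log\bar M$.

Insert these bounds in (4.8) and (4.7). Then average over $x\sim\mu$ and $\zeta$, using Jensen's inequality. ∎

Alternating the two lemmas lowers the size of the exceptional set by almost a factor $\ell$ each time.

**Lemma 4.3.** *For large $\ell$ there is $T\le u^{O(1)}$, independent of $o$, such that $\eta_o(T)\le2^{-u}$.*

*Proof.* For $0\le m\le D+1$, put $R_m=2^{-m-1}\ell$. Define
$$T_0=0,\qquad T_m'=2u+v+T_m,\qquad T_{m+1}=uT_m',$$
$$\Sigma_m=\{i\in B_{R_m}:\eta_i(T_m)>2^{-u}\}.$$
All these times are $u^{O(1)}$.

Between the radii $3R_m/4$ and $R_m$ there are $\ell^{1-o(1)}$ disjoint shells of width $3qu$. One of them, with inner radius $R$, contains at most $\ell^{-1+o(1)}|\Sigma_m|$ points of $\Sigma_m$. By Lemma 4.2,
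$$\sum_{j\in B_R}\varepsilon_j(u+T_m)^2\le\ell^{-1+o(1)}|\Sigma_m|+\omega(\ell).\tag{4.9}$$

Call $i$ *bad* if $\eta_i(T_m')>1/(2b(qT_m'))$. This threshold is $u^{-O(1)}$, so it dominates $\omega(u)$. By Lemma 4.1, each bad site in $B_{R-2qu}$ is within distance $2qu$ of a site $j$ with $\varepsilon_j(u+T_m)\ge\ell^{-o(1)}$. By (4.9), the number of these bad sites is at most $\ell^{-1+o(1)}|\Sigma_m|+\omega(\ell)$.

If $B(i,qT_{m+1})$ contains no bad site, iterating (4.2) gives $\eta_i(T_{m+1})\le2^{-u}$. For $i\in B_{R_{m+1}}$, this ball lies in $B_{R-2qu}$. Consequently
$$|\Sigma_{m+1}|\le\ell^{-1+o(1)}|\Sigma_m|+\omega(\ell).$$
Since $|\Sigma_0|=O(\ell^D)$, the set $\Sigma_{D+1}$ is empty for large $\ell$. ∎

### 4.2 Tensorization on the path space

Write $\mathbb P=\mathbb P_x^n$. For a total ordering of $\mathbb S$, let $\Pi_k$ be the set of predecessors of $k$. Call the ordering *flat* if parents precede children and, for every $k=(i,t)$,
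$$\{(j,s):s<t-\rho(i,j)/5\}\subset\Pi_k\subset\{(j,s):s\le t+\rho(i,j)/5\}.\tag{4.10}$$
The chronological ordering is flat. Conditioning on an initial segment of a flat ordering amounts to prescribing its values and performing the other updates as usual.

**Lemma 4.4.** *Fix a flat ordering, an update $k$, the values $X^{\Pi_k}$, and two values of $X_k$. For each $L$, the two conditional laws can be coupled to agree outside $\mathbb B(k,L)$ with probability $1-\omega(L)$.*

*Proof.* We may extend the time horizon. Let $k=(i,t)$ and $\ell=L/3$, and take $T$ from Lemma 4.3. For large $\ell$ we have $qT\le\ell$.

Let $m$ be the least integer with $qm\ge t+4\ell/5$. Use common noise through sweep $m$. The two states then agree outside $B(i,\ell)$. By (4.10), no later update at a site of $B(i,4\ell)$ is prescribed.

Apply Lemma 4.3 at each site of $B(i,\ell)$, and use the triangle inequality. This gives a coupling of the noises of the next $T$ sweeps, equal outside $B(i,2\ell)$, for which two samplers with no prescribed values meet with probability $1-\omega(\ell)$.

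Use these noises for the conditioned samplers. By (F1), during these $T$ sweeps they coincide with the unconditioned samplers on $B(i,3\ell)$, and with each other outside it. So they also meet with probability $1-\omega(\ell)$. Use common noise afterwards. ∎

For a law $\nu$ of finite relative entropy, define
$$h_k=\mathbb E_\nu H\big(\nu(X_k\in\cdot\,|X^{\Pi_k})\,\big|\,\mathbb P(X_k\in\cdot\,|X^{\Pi_k})\big).$$
The sum of the $h_k$ over an initial segment is the relative entropy of the marginals on that segment.

**Lemma 4.5.** *Fix a flat ordering. Put $B=\mathbb B(k,L)\setminus\Pi_k$ and $L'=4q(L+2)$. There is a set $W_k\subset\mathbb B(k,L')\setminus\Pi_k$ with the following properties.*

*(i) If $s$ is a function of $(X^{\Pi_k},X_k)$, then $\bar s=\mathbb E[s\,|X^{B^c}]$ depends only on $X^{\Pi_k\cup W_k}$.*

*(ii) Let $H_{W_k}$ be the relative entropy of the $\nu$-law of $X^{W_k}$ with respect to its $\mathbb P$-law, both given $X^{\Pi_k}$. Then $\mathbb E_\nu H_{W_k}\le\sum_{j\in W_k}h_j$.*

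*The same holds if $\mathbb P$ is first conditioned on an initial segment contained in $\Pi_k$.*

*Proof.* Put $r=L+2$. Let $W_k$ consist of the elements of $\mathbb B(k,r)$ and their ancestors, with $\Pi_k$ removed. Property (i) is the Markov property of range $2$.

Write $k=(i,t)$. Each step to a parent moves by at most $1$ in space and at least $1$ in time. For $(j,t')\in W_k$, (4.10) therefore gives
$$\rho(i,j)\le r+(t+qr-t')\le(q+1)r+\rho(i,j)/5.$$
Together with $t-\rho(i,j)/5\le t'\le t+qr$, this proves $W_k\subset\mathbb B(k,4qr)$.

The set $\Pi_k\cup W_k$ contains the parents of all its elements. Expand $H_{W_k}$ by the chain rule. Its $j$-th term compares the update kernel with a mixture of the laws $\nu(X_j\in\cdot\,|X^{\Pi_j})$, all with the same parent values. Convexity gives (ii). ∎

Lemma 4.4 controls the effect of a typical conditioning far from an update. We need to control every conditioning. The iteration below is the hole-filling device of elliptic regularity [22].

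**Lemma 4.6.** *Fix $k_0\in\mathbb S$, and condition $\mathbb P$ on any values of the chronologically earlier updates. Under this law, every centered function $s$ of $X_{k_0}$ satisfies*
$$\big\|\mathbb E[s\,|X^{\mathbb B(k_0,\ell)^c}]\big\|_\infty\le\omega(\ell)\,\|s\|_2.$$

*Proof.* Let $S$ be the set of the remaining updates, and keep the notation $\mathbb P$ for their law. Let $\nu=\psi\mathbb P$ be a probability measure, where $\psi$ depends only on the coordinates outside $\mathbb B(k_0,\ell)$ and is bounded away from $0$ and $\infty$.

Write $k_0=(i_0,t_0)$, and order $S$ by increasing values of
$$\phi(i,t)=t-t_0+\rho(i,i_0)/5,$$
breaking ties arbitrarily. Placed after the conditioned updates, this gives a flat ordering. The function $\phi$ is $2q$-Lipschitz, and $k_0$ is its only zero in $S$. Put
$$A_R=\{k\in S:\phi(k)\le R\}\subset\mathbb B(k_0,5R),\qquad h(R)=\sum_{k\in A_R}h_k.$$
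We shall prove that $h(0)=\omega(\ell)$, uniformly in $\psi$.

Let $R\le\ell/10$ and $g=\log\mathbb E[\psi\,|X^{A_R}]$. A coordinate of $A_R$ enters $g$ only through the kernels of its children outside $A_R$. Thus $g$ oscillates by at most $m_0=2\Delta\log M$ in each coordinate, and involves only coordinates with $\phi>R-2q$. Since $\mathbb Eg\le0$,
$$h(R)=\mathbb E_\nu g\le\mathbb E_\nu g-\mathbb Eg=\sum_{k\in A_R}\mathbb E_\nu s_k,\tag{4.11}$$
where $s_k=\mathbb E[g\,|X^{\Pi_k},X_k]-\mathbb E[g\,|X^{\Pi_k}]$. In particular, $h(R)\le m_0\bar b(\ell)$.

Take $L=\ell^{1/(2D+4)}$, so that $\omega(L)=\omega(\ell)$. Lemma 4.4 and the oscillation bounds give
$$\|s_k\|_\infty\le2m_0\bar b(L),\qquad\text{and}\qquad\|s_k\|_\infty=\omega(\ell)\ \text{ if }\phi(k)\le R-2q(L+1).\tag{4.12}$$

Now let $k\in A_R$, and let $s$ be a function of $(X^{\Pi_k},X_k)$, centered given $X^{\Pi_k}$, with $|s|\le1$. Use the notation of Lemma 4.5. Since $\psi$ does not involve $X^B$, we have $\mathbb E_\nu s=\mathbb E_\nu\bar s$.

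By Lemma 4.4, the conditional mean of $\operatorname{sgn}\bar s$ given $(X^{\Pi_k},X_k)$ oscillates by $\omega(\ell)$ as $X_k$ varies. Hence
$$\mathbb E\big[|\bar s|\,\big|X^{\Pi_k}\big]=\mathbb E\big[s\operatorname{sgn}\bar s\,\big|X^{\Pi_k}\big]=\omega(\ell).$$
The entropy inequality then gives
$$\mathbb E_\nu[\bar s\,|X^{\Pi_k}]\le H_{W_k}+\log\mathbb E[e^{\bar s}|X^{\Pi_k}]\le H_{W_k}+\omega(\ell).$$
Applying this to a multiple of $s_k$, we obtain
$$\mathbb E_\nu s_k\le\|s_k\|_\infty\Big(\sum_{j\in W_k}h_j+\omega(\ell)\Big).\tag{4.13}$$

Put $w=4qL'$ and $\Lambda=2m_0\bar b(L')^2$. By (4.11)–(4.13),
$$h(R)\le\Lambda\,[h(R+w)-h(R-w)]+\delta,$$
with $\delta=\omega(\ell)$ independent of $R$. Since $h$ is nondecreasing,
$$h(R-w)-\delta\le\frac\Lambda{1+\Lambda}\,[h(R+w)-\delta].$$
Iterate this for $R=w,3w,\dots$, a total of $\lfloor\ell/(20w)\rfloor$ times. As $\Lambda w=O(L^{2D+3})=O(\ell/L)$, we get
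$$h(0)\le\delta+m_0\bar b(\ell)e^{-L/C}=\omega(\ell).$$

The $\nu$-law of $X_{k_0}$ has relative density at most $M^{2\Delta}$. Its $\chi^2$-divergence from the $\mathbb P$-law is therefore at most $2M^{2\Delta}h(0)$. Thus $|\mathbb E[\psi s]|\le\omega(\ell)\|s\|_2$ for every centered function $s$ of $X_{k_0}$. Since $\psi$ was arbitrary, the lemma follows. ∎

**Lemma 4.7.** *We have $\mathbb P_x^n\in AT(\kappa')$, with $\kappa'$ independent of $N,n,x$.*

*Proof.* We follow the martingale method of [13]. Let $\nu=f\mathbb P$, and use the chronological ordering. Fix $k$, and take $B$ and $W_k$ from Lemma 4.5, with a large $L$ to be chosen.

Given $X^{\Pi_k}$, let $\alpha$, $\beta$ and $p$ be the laws of $X_k$ under $\nu$, $\mathbb E[f\,|X^{B^c}]\,\mathbb P$ and $\mathbb P$ respectively. The chain rule gives $\mathbb E_\nu H(\alpha|\beta)\le\operatorname{Ent}_Bf$. The entropy inequality gives
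$$H(\alpha|p)=H(\alpha|\beta)+\int\log\frac{d\beta}{dp}\,d\alpha\le2H(\alpha|\beta)+\chi^2(\beta|p).$$

Let $s$ be centered with norm one in $L^2(p)$. Lemma 4.6 and Pinsker's inequality yield
$$|\beta(s)|=\big|\mathbb E_\nu[\bar s\,|X^{\Pi_k}]-\mathbb E[\bar s\,|X^{\Pi_k}]\big|\le\omega(L)\sqrt{H_{W_k}}.$$
So $\chi^2(\beta|p)\le\omega(L)H_{W_k}$, and
$$h_k\le2\operatorname{Ent}_Bf+\omega(L)\sum_{j\in W_k}h_j.$$

Each $j$ lies in at most $\bar b(L')$ of the sets $W_k$. Fix $L$ so that $\omega(L)\bar b(L')\le1/2$, and sum over $k$. This gives
$$\operatorname{Ent}f\le4\sum_k\operatorname{Ent}_{\mathbb B(k,L)\setminus\Pi_k}f.$$
Each conditional law on a block $B$ has density between $\bar M^{-|B|}$ and $\bar M^{|B|}$. By perturbation it is in $AT(\bar M^{2|B|})$. We may take $\kappa'=4\bar b(L)\bar M^{2\bar b(L)}$. ∎

### 4.3 Proof of the main results

We need two more lemmas. The first is a version, for general spins, of the entropy contraction of Blanca and Rafid [3]. We run their peeling argument in Hellinger distance.

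**Lemma 4.8.** *Let $\lambda\in AT(\kappa)$ be a Markov field of degree at most $\Delta$, with one-site conditional densities in $[M^{-1},M]$. One Gibbs sweep, in any order, contracts $H(\cdot|\lambda)$ by a factor $\theta=\theta(\kappa,\Delta,M)<1$.*

*Proof.* Let $f_j=\lambda_jf_{j-1}$ be the successive densities, and let $f_*$ be the last. Put $\delta_j=\operatorname{Ent}_jf_{j-1}$. Then
$$\sum_j\delta_j=\operatorname{Ent}f_0-\operatorname{Ent}f_*,\qquad\|\sqrt{f_j}-\sqrt{f_{j-1}}\|_2^2\le\delta_j.$$

Starting from $f_i$, perform the remaining updates but omit those at neighbours of $i$. The result $g$ does not depend on $x^i$. Updates contract the Hellinger distance, so $\|\sqrt{f_*}-\sqrt g\|_2\le\sum_{j\sim i}\sqrt{\delta_j}$. Thus
$$\int\operatorname{Var}_i\sqrt{f_*}\,d\lambda\le\Delta\sum_{j\sim i}\delta_j.$$

Changing $x^i$ changes $f_*$ by a factor of at most $M^{2\Delta}$, since only the later neighbours of $i$ reintroduce this variable. Therefore
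$$\operatorname{Ent}_if_*\le\int\frac{\operatorname{Var}_if_*}{\lambda_if_*}\,d\lambda\le4M^{2\Delta}\Delta\sum_{j\sim i}\delta_j.$$
Summing over $i$ gives $\operatorname{Ent}f_*\le4\kappa\Delta^2M^{2\Delta}(\operatorname{Ent}f_0-\operatorname{Ent}f_*)$. ∎

Stability of $T_2$ under bounded perturbations is due to Gozlan, Roberto and Samson [10]. We include a short proof in our setting.

**Lemma 4.9.** *If $\pi\in T_2(c)$ and $a^{-1}\pi\le\beta\le a\pi$, then $\beta\in T_2(4a^2c)$.*

*Proof.* Let $H=H(\alpha|\beta)$ and $\pi'=\pi+(\alpha-\beta)/a$. Joint convexity gives $H(\pi'|\pi)\le H/a$. Put $\beta_r=\alpha+(1-a^{-2})^r(\beta-\alpha)$, so that $\beta_1=\beta+(\pi'-\pi)/a$. Leaving common mass in place,
$$W_2^2(\beta_r,\beta_{r+1})\le(1-a^{-2})^ra^{-1}W_2^2(\pi,\pi')\le2ca^{-2}(1-a^{-2})^rH.$$
Sum the square roots and use the lower semicontinuity of $W_2$. ∎

*Proof of Theorem 3.1.*

**(a)⇒(b).** Let $A'$ be the $qn$-neighbourhood of $A$. By (F2), the law of $Z_1^{A'}$ has a density $g\le M^{2|A'|}$ with respect to the marginal of $\mu$. By (F1), the law of $Z_n^A$ is the marginal of $(g\mu)P^{n-1}$ on $A$. Lemma 4.8 bounds the relative entropy of this measure by $2\theta^{n-1}|A|b(qn)\log M$. Apply Pinsker's inequality.

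**(b)⇒(c).** Take $T$ from Lemma 4.3. The coupling used for (4.2) has at most $b(qT)2^{-u}$ disagreements on average. This is at most $1/2$ for a fixed large $\ell$.

**(c)⇒(b).** Path coupling gives
$$\|P^n(x,\cdot)-P^n(y,\cdot)\|\le Ce^{-n/C}\quad\text{if }x,y\text{ differ at one site}.\tag{4.14}$$
By (F1), the law of $Z_n^A$ depends on at most $|A|b(qn)$ initial coordinates. Change them one at a time and average the second starting point over $\mu$.

**(b)⇒(d).** This is Lemma 4.7.

**(d)⇒(a).** Taking a marginal gives $P^n(x,\cdot)\in AT(\kappa')$. For fixed $N$, the density of $P$ with respect to $\mu$ is bounded above and below. Doeblin's argument shows that $dP^n(x,\cdot)/d\mu\to1$ uniformly. Perturbation gives $\mu\in AT(\kappa')$. ∎

*Proof of Theorem 3.2.*

**(a)** As in Marton [15], we transport along an auxiliary Gibbs sampler, which here acts on whole trajectories. Let $\mathcal P$ be one sweep for the Markov field $\mathbb P=\mathbb P_x^n$. By Theorem 3.1 and Lemma 4.8, it contracts $H(\cdot|\mathbb P)$ by a factor $\theta<1$ depending only on $\kappa,K,D,M,q$. By Lemma 4.9, the one-site conditional laws of $\mathbb P$ are in $T_2(4\bar M^2c)$.

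Starting from a law $Q$, couple the laws before and after each update optimally, given the other coordinates. The cost of this step is at most $8\bar M^2c$ times the decrease in entropy. Each coordinate moves only once in a sweep, so these costs add:
$$W_2^2(Q,Q\mathcal P)\le8\bar M^2c\,H(Q|\mathbb P).$$
Apply this to each $Q\mathcal P^r$ and use the lower semicontinuity of $W_2$. We obtain
$$W_2(Q,\mathbb P)\le\frac{\sqrt{8\bar M^2c\,H(Q|\mathbb P)}}{1-\sqrt\theta}.$$

**(b)** The empirical mean is $\alpha/\sqrt n$-Lipschitz on $E^{nN}$. Part (a) and the Bobkov–Götze criterion [4] give the stated tail bound around its expectation.

For the bias, couple the $l$ relevant coordinates of $Z_m$ maximally with those of a sample from $\mu$. By (F2), Cauchy–Schwarz and Theorem 3.1(b),
$$|P^mf(x)-\mu(f)|\le2\alpha\sigma\sqrt{Ml}\,\min(1,C_0le^{-\gamma m})^{1/2}.$$
The sum over $m\ge1$ is at most $C\alpha\sigma\sqrt l\log(2l)$.

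**(c)** By (H3) and the chain rule, $H(P(x,\cdot)|P(y,\cdot))\le\Delta Jd_{l_2}^2(x,y)$. The squared Hellinger distance has the same bound. Let $|f|\le1$, $g=Pf$ and $\Theta(x)=\operatorname{Var}_{P(x,\cdot)}f$. Factoring a difference of densities as a difference of squares, Cauchy–Schwarz gives
$$|g(y)-g(x)|\le2\sqrt{\Delta J\,\Theta(x)}\;d_{l_2}(x,y)+2\Delta J\,d_{l_2}^2(x,y).\tag{4.15}$$

Fix $z$ and put $\lambda_n=P^n(z,\cdot)$, which is in $T_2(c')$. We linearize as in [17]. For small $\epsilon>0$, the measure $(1+\epsilon(g-\lambda_n(g)))\lambda_n$ is at squared $W_2$-distance at most $2c'\epsilon^2\operatorname{Var}_{\lambda_n}g$ from $\lambda_n$. Integrate (4.15) against an optimal coupling, divide by $\epsilon$, and let $\epsilon\to0$. This gives
$$\operatorname{Var}_{\lambda_n}(Pf)\le8c'\Delta J\,\lambda_n(\Theta)=8c'\Delta J\big(\operatorname{Var}_{\lambda_{n+1}}f-\operatorname{Var}_{\lambda_n}(Pf)\big).$$

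Iterating, $\operatorname{Var}_{P(z,\cdot)}(P^{n-1}f)\le\theta^{n-1}$, with $\theta=8c'\Delta J/(1+8c'\Delta J)$. Together with (F3), this proves (4.14). As above, statement (b) of Theorem 3.1 follows, and hence so does statement (a). ∎

*Proof of Proposition 3.3.* Let $E=\{+,-,*\}$, with $\pi(*)=\epsilon\le1/3$ and $\pi(+)=\pi(-)$. Let $\mu\propto\prod_iw_i\,\pi^{\otimes N}$, the product being over the interior sites of the cube. Put $w_i=\delta\in(0,1)$ when all three of the following hold, and $w_i=1$ otherwise:

- $x^{i+e_1}=x^{i+e_2}=*$;
- $x^i\ne*$;
- at least two of $x^{i-e_1},x^{i-e_2},x^{i-e_3}$ equal $-x^i$.

We fix a small $\delta$, and then a sufficiently small $\epsilon$.

Consider first a chromatic scan. Each update produces $*$ with probability at most $C(\delta)\epsilon$. If no neighbour of $j$ is $*$, then $\mu_j(\cdot|x)=\pi$, because a nontrivial factor needs two stars. Run two sweeps from states differing at one site, using common noise and quantile updates. In the second sweep, a disagreement requires a neighbouring star in one of the two copies. By (F1), only boundedly many sites can disagree. The expected number of disagreements is thus at most $C'(\delta)\epsilon\le1/2$. Theorem 3.1 gives $\mu\in AT(\kappa)$, uniformly in $L$.

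Now perform one lexicographic sweep from $x\equiv*$. When an interior site $i$ is updated, the sites $i+e_a$ are still stars. The factors other than $w_i$ do not distinguish $x^i=+$ from $x^i=-$, and do not favour $*$. If two of the sites $i-e_a$ have the same sign, then $i$ takes that sign with probability at least $1-\delta-3\epsilon$.

Let $Q^\pm$ be the law of this sweep with every boundary update forced to be $\pm$. Then
$$H(Q^\pm|P(x,\cdot))\le6L^2\log M.$$
With $i_1+i_2+i_3$ as time, the sites not carrying the boundary sign are dominated by the wrong sites of Toom's majority rule with independent errors of rate $\delta+3\epsilon$. By Toom's stability theorem [19], when this rate is small enough, each site is wrong with probability at most $1/4$ at all times. Hence the number $F$ of plus signs satisfies $Q^+(F)-Q^-(F)\ge L^3/2$.

If $P(x,\cdot)\in AT(\kappa')$, Herbst's argument and the entropy inequality give
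$$|Q(F)-PF(x)|\le\sqrt{\kappa'L^3H(Q|P(x,\cdot))/2}$$
for every $Q$. Applying this to $Q^+$ and $Q^-$ yields $\kappa'\ge L/(48\log M)$. ∎

## References

[1] M. Aizenman and R. Holley, Rapid convergence to equilibrium of stochastic Ising models in the Dobrushin Shlosman regime, in *Percolation Theory and Ergodic Theory of Infinite Particle Systems*, Springer, 1987.

[2] R. Bauerschmidt and B. Dagallier, Log-Sobolev inequality for near critical Ising models, *Comm. Pure Appl. Math.* 77 (2024).

[3] A. Blanca and M. T. Rafid, Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy, arXiv:2609.05750.

[4] S. G. Bobkov and F. Götze, Exponential integrability and transportation cost related to logarithmic Sobolev inequalities, *J. Funct. Anal.* 163 (1999).

[5] P. Caputo, G. Menz and P. Tetali, Approximate tensorization of entropy at high temperature, *Ann. Fac. Sci. Toulouse Math.* 24 (2015).

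[6] P. Caputo and D. Parisi, Block factorization of the relative entropy via spatial mixing, *Comm. Math. Phys.* 388 (2021).

[7] H. Djellout, A. Guillin and L. Wu, Transportation cost-information inequalities and applications to random dynamical systems and diffusions, *Ann. Probab.* 32 (2004).

[8] L. Eldar and A. W. Harrow, Local Hamiltonians whose ground states are hard to approximate, *FOCS*, 2017.

[9] N. Gozlan, A characterization of dimension free concentration in terms of transportation inequalities, *Ann. Probab.* 37 (2009).

[10] N. Gozlan, C. Roberto and P.-M. Samson, A new characterization of Talagrand's transport-entropy inequalities and applications, *Ann. Probab.* 39 (2011).

[11] R. Holley, Free energy in a Markovian model of a lattice spin system, *Comm. Math. Phys.* 23 (1971).

[12] J. L. Lebowitz, C. Maes and E. R. Speer, Statistical mechanics of probabilistic cellular automata, *J. Stat. Phys.* 59 (1990).

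[13] S. L. Lu and H.-T. Yau, Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics, *Comm. Math. Phys.* 156 (1993).

[14] I. Marcovici and S. Taati, Positive-rate PCA and IPS with stationary Bernoulli measures are rapidly forgetful, arXiv:2605.16904.

[15] K. Marton, Measure concentration for Euclidean distance in the case of dependent random variables, *Ann. Probab.* 32 (2004).

[16] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, The generalized area theorem and some of its consequences, *IEEE Trans. Inform. Theory* 55 (2009).

[17] F. Otto and C. Villani, Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality, *J. Funct. Anal.* 173 (2000).

[18] D. W. Stroock and B. Zegarlinski, The equivalence of the logarithmic Sobolev inequality and the Dobrushin–Shlosman mixing condition, *Comm. Math. Phys.* 144 (1992).

[19] A. L. Toom, Stable and attractive trajectories in multicomponent systems, in *Multicomponent Random Systems*, Dekker, 1980.

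[20] N.-Y. Wang, Concentration inequalities for Gibbs sampling under $d_{l_2}$-metric, *Electron. Commun. Probab.* 19 (2014), no. 63.

[21] N.-Y. Wang and L. Wu, Convergence rate and concentration inequalities for Gibbs sampling in high dimension, *Bernoulli* 20 (2014).

[22] K.-O. Widman, Hölder continuity of solutions of elliptic systems, *Manuscripta Math.* 5 (1971).
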